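\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\cD}{{\cal D}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Finite Size Broken Replica Symmetry Bounds\\ in All Ising Mixed $p$-Spin Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerra's interpolation bounds the quenched pressure of a system of $N$ spins by
the Parisi value when the covariance is convex on $[-1,1]$. This assumption
fails for the $p$-spin model with odd $p$. We prove that in every Ising mixed
$p$-spin model, at any fixed positive temperature and uniform external field,
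the bound holds with no error term for all sufficiently large $N$. Unless the
Parisi measure is the point mass at zero, it holds with a margin $c/N$. If the
Parisi measure has a density bounded away from zero on some interval, the margin
is at least $c\log N/N$. The last case includes the Sherrington-Kirkpatrick
model in its whole broken symmetry phase, in any field. The main tool is a
positivity principle for the overlap, under a fractional moment tilt, whose
error is exponentially small in the strength of the perturbation.
\end{abstract}

\section{Introduction}

The purpose of this paper is to decide on which side of the Parisi value the
pressure $\alpha_N=N^{-1}E\log Z_N$ of a large finite spin glass lies, with no
convexity assumption on the interaction. For the Sherrington-Kirkpatrick model,
Guerra \cite{G} proved that $\alpha_N\le\bar\alpha$ for every $N$, where
$\bar\alpha$ is the Parisi value. For the $p$-spin model with even $p$, he
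stated the same bound with a correction $O(1/N)$. His argument writes
$\bar\alpha-\alpha_N$ as a sum rule, whose terms measure how far the covariance
function $\xi$, evaluated at the overlap, lies above one of its tangents. These
terms are nonnegative if $\xi$ is convex on $[-1,1]$. With odd interactions,
negative overlaps can give them the wrong sign.

Talagrand \cite{Tpos} overcame this difficulty in the thermodynamic limit by his
positivity principle, see also \cite{Ppos}. A perturbation of the Hamiltonian
makes negative overlaps unlikely, and one obtains $\alpha_N\le\bar\alpha+o(1)$.
The matching lower bound is due to Talagrand \cite{T} for even interactions, and
to Panchenko \cite{Pmixed} in general. At high temperature the cavity method
gives much finer estimates \cite{BMRT}, \cite{Tbook}. Recent work on nonconvex
models, such as \cite{BM} and \cite{CHI}, bounds the absolute value of the
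interpolation remainder through overlap concentration. This identifies the
limit, but not the sign of the finite size correction. In the zero field
Sherrington-Kirkpatrick model at low temperature, Aronow and Lopatto \cite{AL}
proved that $cN^{-11/12}\le\bar\alpha-\alpha_N\le CN^{-2/3}$.

Here we prove that $\alpha_N\le\bar\alpha$ for all large $N$, in every Ising
mixed $p$-spin model at fixed positive temperature and uniform field. In
particular, the $p$-spin bound of \cite{G} holds for all $p$. We also show that
$c/N$ can be subtracted from the right side whenever the Parisi measure is not
$\delta_0$, and $c\log N/N$ whenever it has a density bounded away from zero on
an interval. By Lopatto's results \cite{L0}, \cite{Lh}, the logarithmic
improvement applies to the Sherrington-Kirkpatrick model wherever replica
symmetry is broken. In zero field it is weaker than the bound of \cite{AL},
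which does not cover nonzero fields.

The method is to insert a perturbation at one level of Guerra's hierarchy, and
to switch it on and off slowly along the interpolation. Its first order cost
then cancels, and what remains is absorbed by the positive part of the sum rule.
At a level with positive parameter $m$, the perturbation is averaged with the
weight $Z^m$. We show that this weight makes negative overlaps exponentially
unlikely in the strength of the perturbation, uniformly in $N$.

The paper is arranged as follows. Section 2 defines the models, and Section 3
collects the known facts about the Parisi solution. Section 4 states the main
theorem, establishes the sum rule, and deduces the theorem from three estimates.
Section 5 contains the exponential positivity principle. The three estimates are
proved in Sections 6, 7 and 8. Section 9 lists what remains open.

\section{The basic definitions for the mixed $p$-spin model}

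For $\sigma\in\Sigma_N=\{-1,1\}^N$ put $\hs=\sigma/\sqrt N$. The overlap of two
configurations is $R=R(\sigma,\sigma')=\hs\cdot\hs'$. A {\it mixture} is a
function
$$
\xi(r)=\sum_{p\ge2}\beta_p^2r^p,\qquad \beta_p\ge0,\qquad
0<\sum_{p\ge2}2^p\beta_p^2<\infty .
$$
Let $H_{N,p}$ be independent centered Gaussian fields on $\Sigma_N$, with
covariances $NR^p$. Then $H_N=\sum_p\beta_pH_{N,p}$ has covariance $N\xi(R)$. We
absorb the inverse temperature in $\xi$ and in the field $h\in\mathbb R$, and
define
\begin{equation}
Z_N=\sum_\sigma\exp\Bigl(H_N(\sigma)+h\sum_i\sigma_i\Bigr),\qquad
\alpha_N(\xi,h)=\frac1N E\log Z_N .
\end{equation}
For a measure $\omega$, we write $\omega(F)$ for the integral of $F$, and
$\omega^{\otimes2}$ for the product measure of two replicas.

The Sherrington-Kirkpatrick model is $\xi(r)=\beta^2r^2/2$, and the $p$-spin
model is $\xi(r)=\beta^2r^p/2$. In \cite{G} only couplings with distinct indices
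are kept. By Jensen's inequality this can only lower $\alpha_N$, so our upper
bounds also hold with that convention.

To a mixture we associate the functions
\begin{equation}
\theta_\xi(q)=q\xi'(q)-\xi(q),\qquad
\Delta_\xi(r,q)=\xi(r)-r\xi'(q)+\theta_\xi(q).
\end{equation}
Thus $\Delta_\xi(\cdot,q)$ is the difference between $\xi$ and its tangent at
$q$.

\section{The Parisi solution}

A functional order parameter $x$ is the distribution function of a probability
measure on $[0,1]$. Let $f(q,y)$ solve
\begin{equation}
\partial_qf+\tfrac12\xi''(q)\bigl(f''+x(q)f'^2\bigr)=0,\qquad
f(1,y)=\log\cosh y,
\end{equation}
where primes on $f$ denote derivatives in $y$.

\begin{definition}
The trial function and the Parisi value are
\begin{align*}
\bar\alpha(\xi,h;x)&=\log2+f(0,h)-\frac12\int_0^1q\,\xi''(q)\,x(q)\,dq,\\
\bar\alpha(\xi,h)&=\inf_x\bar\alpha(\xi,h;x).
\end{align*}
\end{definition}

We use the following published results.

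\begin{theorem}\label{known}
For every mixture $\xi$ and every $h$, the following hold.

{\rm(a)} The trial function is continuous in $x$ in the $L^1$ norm \cite{G}. It
has a unique minimizer \cite{ACu}, whose measure $\zeta$ is called the Parisi
measure. Moreover, $\alpha_N\to\bar\alpha$ \cite{T}, \cite{Pmixed}.

{\rm(b)} For the minimizer, let $dY=\xi''xf'(q,Y)\,dq+\sqrt{\xi''}\,dB$, with
$Y_0=h$ and $B$ a Brownian motion, and put $\Gamma(q)=Ef'(q,Y_q)^2$. Then
$|f'|<1$, $0\le\Gamma'\le\xi''$, and $\Gamma(q)=q$ on ${\rm supp}\,\zeta$
\cite{ACp}, \cite{C}, \cite{JT}.

{\rm(c)} The Parisi value is differentiable in each $\beta_p$, with derivative
$\beta_p(1-\int q^pd\zeta)$ \cite{Pdiff}.
\end{theorem}

Let $q_-$ and $q_+$ be the smallest and largest points of ${\rm supp}\,\zeta$.
Part (b) gives $q_+<1$. If $q_-=0$, it also gives $q\le\xi'(q)$ on the support.
Hence, if $q_-=0$ and $\xi''(0)=0$, the origin is an isolated atom of $\zeta$.
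We call this the {\it degenerate case}, and all other cases {\it regular}. The
set
\begin{equation}
S=\{q\in{\rm supp}\,\zeta:\ \xi''(q)>0\}
\end{equation}
is always compact. It is the whole support in the regular case, and the support
with the origin removed in the degenerate case.

\section{The main results}

We shall prove the following

\begin{theorem}\label{main}
For every mixture $\xi$ and every $h\in\mathbb R$ there are $N_0$ and $c>0$,
depending only on $\xi$ and $h$, such that the following hold for all
$N\ge N_0$.

{\rm(i)} For every functional order parameter $x$,
$$
\alpha_N(\xi,h)\le\bar\alpha(\xi,h)\le\bar\alpha(\xi,h;x).
$$

{\rm(ii)} If $\zeta\ne\delta_0$, then
$$
\alpha_N(\xi,h)\le\bar\alpha(\xi,h)-\frac cN .
$$

{\rm(iii)} If $\zeta$ dominates a positive multiple of Lebesgue measure on some
interval of positive length, then
$$
\alpha_N(\xi,h)\le\bar\alpha(\xi,h)-\frac{c\log N}N .
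$$
\end{theorem}

The order $1/N$ in (ii) cannot be improved in general, since
$\bar\alpha-\alpha_N=O(1/N)$ in the Sherrington-Kirkpatrick model at high
temperature, in any field \cite[Chapter 1]{Tbook}. In the same model, the
hypothesis of (iii) holds whenever $\zeta$ is not a point mass, by \cite{L0} for
$h=0$ and by \cite[Theorem 1.1]{Lh} for $h\ne0$.

If $\zeta=\delta_0$, then $\bar\alpha=\log(2\cosh h)+\xi(1)/2=N^{-1}\log EZ_N$,
and (i) is Jensen's inequality. From now on we assume $\zeta\ne\delta_0$, and we
have to prove (ii) and (iii).

We begin by discretizing $\zeta$. Let $q(u)=\inf\{r:\zeta([0,r])>u\}$, for
$0\le u<1$. This function is nondecreasing and right continuous, takes its
values in ${\rm supp}\,\zeta$, and satisfies $q(0)=q_-$. For an integer $K$, put
$$
m_a=\frac a{K+1}\quad(0\le a\le K+1),\qquad q_a=q(m_a)\quad(0\le a\le K).
$$
Let $x_K$ be the distribution function of $(K+1)^{-1}\sum_a\delta_{q_a}$. By
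Theorem \ref{known}(a), $\bar\alpha(\xi,h;x_K)\to\bar\alpha(\xi,h)$. We will let
$K\to\infty$ at fixed $N$. The letters $c,C$ denote positive constants, which
may change from line to line, and never depend on $N$, on $K$, or on the
interpolating parameter.

Given independent centered Gaussian fields $G_0,\dots,G_K$ on $\Sigma_N$, define
as in \cite{G}
\begin{equation}\label{rec}
Z_{(K)}=\sum_\sigma\exp\Bigl(\sum_{a=0}^KG_a(\sigma)+h\sum_i\sigma_i\Bigr),\qquad
Z_{(a-1)}^{m_a}=E_aZ_{(a)}^{m_a},
\end{equation}
where $E_a$ integrates $G_a$, and put $\Psi=E\log Z_{(0)}$. The densities
$f_a=(Z_{(a)}/Z_{(a-1)})^{m_a}$ define a tilted expectation
$\tilde E(\,\cdot\,)=E(f_1\cdots f_K\,\cdot\,)$. Let $\cF_a$ be generated by
$G_0,\dots,G_a$, and let $\omega_K$ be the Gibbs measure of $Z_{(K)}$. The states
and the averages at level $a$ are
\begin{equation}
\omega_a=\tilde E(\omega_K\,|\,\cF_a),\qquad
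\med{F}_a=\tilde E\,\omega_a^{\otimes2}(F).
\end{equation}

Our interpolation depends on a level $1\le j\le K$, on a polynomial
$\eta(r)=\sum_{p=0}^dr^p$, and on a schedule.

\begin{definition}
A schedule consists of a piecewise constant family of mixtures $\xi_s$,
$0\le s\le N$, with $\int_0^N\xi_s\,ds=N\xi$, and of a continuous, piecewise
$C^1$ function $v\ge0$ on $[0,N]$, with $v(0)=v(N)=0$.
\end{definition}

At time $s$, we choose the fields so that $G_0+\dots+G_a$ has covariance
\begin{equation}\label{cov}
U_a(s;R)=\int_s^N\xi_t(R)\,dt+R\int_0^s\xi_t'(q_a)\,dt
+v(s)\,\eta(R)\,\ind_{a\ge j}.
\end{equation}
This is possible because $U_0$ and all $U_a-U_{a-1}$ are positive semidefinite
kernels. The choice $\xi_s\equiv\xi$, $v\equiv0$ is Guerra's interpolation. The
relevant quantities at time $s$ are
\begin{align*}
\cD(s;\tilde\xi)&=\frac1{K+1}\sum_{a=0}^K\med{\Delta_{\tilde\xi}(R,q_a)}_a,&
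\cV(s)&=\frac1{K+1}\sum_{a=j}^K\med{(R-q_a)^2}_a,\\
{\cal B}(s)&=\frac1{K+1}\sum_{a=j}^K\med{\eta(R)-\eta(q_a)}_a,&
\cN_\delta(s)&=\frac1{K+1}\sum_{a=0}^K\med{\ind_{R\le-\delta}}_a .
\end{align*}

\begin{theorem}\label{sumrule}
Every schedule satisfies the sum rule
\begin{equation}\label{sum}
N\bigl(\bar\alpha(\xi,h;x_K)-\alpha_N(\xi,h)\bigr)
=\frac12\int_0^N\bigl(\cD(s;\xi_s)-\dot v(s)\,{\cal B}(s)\bigr)\,ds .
\end{equation}
\end{theorem}

\begin{proof}
Clearly $\Psi(0)=N\alpha_N$. At $s=N$ the sites decouple, and the recursion
(\ref{rec}) solves the Parisi equation for $x_K$ on $[0,q_K]$. Since $x_K=1$ on
$[q_K,1]$, we get
$\Psi(N)=N\bigl(\log2+f(0,h)-\frac12(\xi'(1)-\xi'(q_K))\bigr)$. Also,
$\int_0^1q\xi''x_K\,dq=\theta_\xi(1)-(K+1)^{-1}\sum_a\theta_\xi(q_a)$. Therefore
$N\bar\alpha(\xi,h;x_K)=\Psi(N)+N\ell(\xi)$, where
$$
\ell(\xi)=\frac12\Bigl(\xi(1)-\xi'(q_K)+\frac1{K+1}\sum_{a=0}^K\theta_\xi(q_a)\Bigr)
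$$
is linear in $\xi$. The Gaussian integration by parts of \cite{G}, see also
\cite[Chapter 14]{Tbook}, gives
$$
\dot\Psi=\frac12\dot U_K(s;1)-\frac12\sum_{a=0}^K(m_{a+1}-m_a)\med{\dot U_a(s;R)}_a .
$$
Here $\dot U_a=-\Delta_{\xi_s}(R,q_a)+\theta_{\xi_s}(q_a)+\dot v\,\eta(R)\ind_{a\ge j}$,
so that
$$
\dot\Psi=-\ell(\xi_s)+\frac12\cD(s;\xi_s)-\frac{\dot v}2{\cal B}(s)
+\frac{\dot v}2\Bigl(\eta(1)-\frac1{K+1}\sum_{a=j}^K\eta(q_a)\Bigr).
$$
The first term integrates to $-N\ell(\xi)$. The last one integrates to zero,
because $v(0)=v(N)$.
\end{proof}

The next theorem replaces the convexity of $\xi$. It is proved in Section 6.

\begin{theorem}\label{rem}
Let $\tilde\xi$ be a mixture with the same set of nonzero coefficients as $\xi$.
There are $\delta,c,C>0$, a degree $d$, and, for all $K$ in an unbounded set, a
level $j$ with $m_j\le1-c$ and $q_j,\dots,q_K\in S$, such that
\begin{equation}\label{remainder}
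\cD(s;\tilde\xi)\ge c\,\cV(s)-C\min\bigl\{e^{-cv(s)},\,\cN_\delta(s)\bigr\}
\end{equation}
for every $N$, every schedule, and every $s$. If a point $\bar q$ with
$\zeta((0,\bar q))>0$ is given in advance, these choices can be made so that
$q_j<\bar q$.
\end{theorem}

We need two further estimates, proved in Sections 7 and 8. In both, $K$, $j$,
$d$ and $\delta$ are as in Theorem \ref{rem}. We write $s^*=\min\{s,N-s\}$.

\begin{lemma}\label{ends}
Suppose that $\xi$ contains only odd powers. There is a sequence
$\varepsilon_N\to0$, independent of $K$, such that every schedule with
$\xi_s\equiv\xi$ and $v(s)\le s^*$ satisfies
$\cN_\delta(s)\le e^{Cs^*}\varepsilon_N$.
\end{lemma}

\begin{lemma}\label{fluct}
{\rm(a)} Every schedule satisfies $\cV(s)\ge c/N$.

{\rm(b)} Under the hypothesis of Theorem \ref{main}(iii), let $\bar q$ be an
interior point of the interval, and let $q_j<\bar q$ and $\xi_s\equiv\xi$. Then,
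for each $N$ and all sufficiently large $K$, we have $\cV(s)\ge c/(1+s)$ on
$[0,N]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
By the Cauchy-Schwarz inequality, $|{\cal B}|\le\eta'(1)\sqrt{\cV}$. Hence
$|\dot v{\cal B}|$ is at most an arbitrarily small multiple of $\cV$, plus
$C\dot v^2$. For schedules with $\xi_s\equiv\xi$, Theorems \ref{sumrule} and
\ref{rem} thus give
\begin{equation}\label{master}
N\bigl(\bar\alpha(\xi,h;x_K)-\alpha_N\bigr)\ge
c\int_0^N\cV\,ds-C\int_0^N\bigl(\dot v^2+\min\{e^{-cv},\cN_\delta\}\bigr)\,ds,
\end{equation}
with constants that do not depend on $v$. For $0<\kappa\le1$, consider
$$
v(s)=\kappa\bigl((1+s^*)^{1/3}-1\bigr).
$$
Then $v\le s^*$, $\int_0^N\dot v^2ds\le\kappa^2$, and $\int_0^Ne^{-cv}ds$ is
bounded uniformly in $N$.

For (iii), take $\kappa=1$, apply Lemma \ref{fluct}(b), and let $K\to\infty$. We
obtain $N(\bar\alpha-\alpha_N)\ge c\log(1+N)-C$, as required.

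For (ii), suppose first that $\xi$ contains only odd powers. By Lemma
\ref{fluct}(a), the first term on the right of (\ref{master}) is at least a
constant $c_0>0$. Fix $\kappa$ with $C\kappa^2\le c_0/2$. By Lemma \ref{ends},
$$
\int_0^N\min\{e^{-cv},\cN_\delta\}\,ds\le
2\int_0^\infty\min\bigl\{e^{-c\kappa((1+s)^{1/3}-1)},\,e^{Cs}\varepsilon_N\bigr\}\,ds .
$$
The right side does not depend on $K$, and tends to zero by dominated
convergence. Therefore $N(\bar\alpha-\alpha_N)\ge c_0/2-o(1)$.

Suppose next that $\xi$ contains an even power, and let
$\xi_e(r)=\beta_p^2r^p$ be the lowest one. Then $\xi_e''\ge0$ on $[-1,1]$.
Moreover $\xi_e''>0$ on $S$, since $0\in S$ forces $p=2$. By Taylor's formula
and compactness, $\Delta_{\xi_e}(r,q)\ge c(r-q)^2$ for $|r|\le1$ and $q\in S$.
Since also $\Delta_{\xi_e}\ge0$ everywhere, we have $\cD(s;\xi_e)\ge c\,\cV(s)$.

Take $\xi_s=\xi_e$ on the first and last thirds of $[0,N]$, and
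$\xi_s=\tilde\xi=3\xi-2\xi_e$ on the middle third. Choose $j$ and $d$ by Theorem
\ref{rem} for this $\tilde\xi$, and put $v(s)=N^{1/4}\min\{1,3s^*/N\}$. We use
(\ref{remainder}) only on the middle third, where $v=N^{1/4}$. The argument
leading to (\ref{master}), together with Lemma \ref{fluct}(a), gives
$$
N(\bar\alpha-\alpha_N)\ge c-CN^{-1/2}-CNe^{-cN^{1/4}} .
$$
This completes the proof of (ii), and hence of (i).
\end{proof}

\section{An exponential positivity principle}

This section does not involve the spin glass. Let $\nu$ be any nonzero finite
measure on $\Sigma_N$. Let $W_0,\dots,W_d$ be independent centered Gaussian
fields, where $W_p$ has covariance $R^p$ and $d\ge1$. For $v\ge0$, put
$$
W=\sqrt v\,\sum_{p=0}^dW_p,\qquad Z=\nu(e^W),\qquad \omega=Z^{-1}e^W\nu .
$$
Thus $W$ has covariance $v\eta(R)$. For $0<m\le1$, let $Q$ be the probability
under which the fields have density $Z^m/EZ^m$ and, given the fields,
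$\sigma^1,\sigma^2,\dots$ are independent with law $\omega$. We write
$R_{ll'}=R(\sigma^l,\sigma^{l'})$, and use $Q$ also for the expectation.

\begin{theorem}\label{pos}
For all $\delta,\mu\in(0,1)$ there are $d,c,C$, depending only on $\delta$ and
$\mu$, such that
$$
Q(R_{12}\le-\delta)\le Ce^{-cv}
$$
for all $N$, all $\nu$, all $v\ge0$ and all $m\in[\mu,1]$.
\end{theorem}

As in Talagrand's principle \cite{Tpos}, \cite{Ppos}, the contradiction comes
from the positivity of the overlap matrix. The idea of tilting the Gibbs measure
by functions of the overlaps, in order to add one replica at a time, is taken
from Panchenko's proof of ultrametricity \cite{Pultra}. The weight $Z^m$ allows
us to do this without the Ghirlanda-Guerra identities, and without averaging
over the strength of the perturbation.

\begin{proof}
We may assume $v>0$. Put $\epsilon=\mu/10$ and $\delta_n=\delta/2+\delta/n$. For
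$n\ge2$, let
$$
A_n=\{R_{ll'}\le-\delta_n\ \hbox{for all}\ 1\le l<l'\le n\},\qquad
\pi_n=Q(A_n).
$$
We have to bound $\pi_2$. On $A_n$ we have
$0\le|\sum_{l\le n}\hs^l|^2\le n-n(n-1)\delta/2$. Hence $\pi_n=0$ for
$n>1+2/\delta$.

For each $2\le n\le1+2/\delta$, the Weierstrass theorem provides a polynomial
$P(r)=\sum_pP_pr^p$, depending on $n$, such that $0\le P\le1$ on $[-1,1]$ and
$$
P\le\epsilon/n\ \ \hbox{on}\ [-1,-\delta_n],\qquad
P\ge1-\epsilon\ \ \hbox{on}\ [-\delta_{n+1},1].
$$
Let $d$ be the largest of their degrees. Fix $n$, and define
$L(\sigma)=v^{-1/2}\sum_pP_pW_p(\sigma)$. Then
$EL(\sigma)W(\tau)=P(R(\sigma,\tau))$ and $EL(\sigma)^2\le C/v$.

For the moment fix $\sigma^1,\dots,\sigma^n$ and $t\in\mathbb R$. Put
$\bar L=t\sum_lL(\sigma^l)$ and $k(\tau)=t\sum_lP(R(\sigma^l,\tau))$. The
Gaussian shift formula reads
$$
E\bigl(e^{\bar L}F(W-k)\bigr)=e^{E\bar L^2/2}\,EF(W).
$$
We apply it to $F(W)=\nu(e^W)^{m-n}\exp\sum_lW(\sigma^l)$, integrate the
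replicas with respect to $\nu^{\otimes n}$, and divide by $EZ^m$. The result is
\begin{equation}\label{shift}
Q\Bigl[\exp\Bigl(t\sum_{l\le n}L(\sigma^l)-t\sum_{l,l'\le n}P(R_{ll'})\Bigr)\,
\omega(e^{-k})^{m-n}\Bigr]\le e^{Ct^2/v}.
\end{equation}

Now let $t>0$. The same inequality holds for one replica, with the same $P$, and
with $-t$ in place of $t$. In that case $\omega(e^{-k})\le e^t$ and
$P(1)\ge1-\epsilon$, so the integrand is at least
$\exp t(m-\epsilon-L(\sigma^1))$. Consequently,
\begin{equation}\label{one}
Q\bigl(L(\sigma^1)\le m-2\epsilon\bigr)\le e^{-\epsilon t+Ct^2/v}.
\end{equation}

Return to $n$ replicas, and let
$B=\{\tau:R(\sigma^l,\tau)\le-\delta_{n+1}\ \hbox{for all}\ l\le n\}$. We have
$k\ge0$ everywhere, and $k\ge t(1-\epsilon)$ outside $B$. Consider the event
$$
A_n'=A_n\cap\{L(\sigma^l)>m-2\epsilon\ \hbox{for all}\ l\le n\}
\cap\{\omega(B)\le e^{-t}\}.
$$
On $A_n'$ we have $\omega(e^{-k})\le2e^{-t(1-\epsilon)}$ and
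$\sum_{l,l'}P(R_{ll'})\le n(1+\epsilon)$. There the integrand in (\ref{shift})
is at least $2^{-n}e^{bt}$, where
$$
b=n(m-2\epsilon)-n(1+\epsilon)+(n-m)(1-\epsilon)\ge(n-1)m-4n\epsilon\ge\epsilon .
$$
The last inequality is where $m\ge\mu$ is used. It follows that
\begin{equation}\label{many}
Q(A_n')\le2^ne^{-\epsilon t+Ct^2/v}.
\end{equation}
Finally, $A_n\cap\{\sigma^{n+1}\in B\}\subset A_{n+1}$, so that
$Q(A_n\cap\{\omega(B)>e^{-t}\})\le e^t\pi_{n+1}$. Combining this with
(\ref{one}) and (\ref{many}), we find $c_0>0$ such that
$$
\pi_n\le e^t\pi_{n+1}+Ce^{-\epsilon t/2}\qquad\hbox{for}\ 0<t\le c_0v.
$$
If $\pi_{n+1}\le Ce^{-cv}$, the choice $t=v\min\{c_0,c/2\}$ gives a bound of the
same form for $\pi_n$. A finite downward induction concludes the proof.
\end{proof}

We also need the fact that the perturbation localizes $\omega$ in any fixed
direction.

\begin{lemma}\label{loc}
For $w\in\mathbb R^N$ with $|w|\le1$, and for $\epsilon>0$,
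$$
Q\bigl(|w\cdot(\hs^1-\hs^2)|>\epsilon\bigr)\le2e^{-m^2\epsilon^2v/8}.
$$
\end{lemma}

\begin{proof}
Again let $v>0$. Write $W_1(\sigma)=z\cdot\hs$, with $z$ a standard Gaussian
vector. For $t>0$, put $\bar L=tv^{-1/2}z\cdot w$ and
$Z_\pm=\nu(e^{W\pm tw\cdot\hs})$. The shift formula gives
$E(e^{\mp\bar L}Z_\pm^m)\le e^{t^2/2v}EZ^m$. By the Cauchy-Schwarz inequality,
$$
E(Z_+Z_-)^{m/2}\le e^{t^2/2v}EZ^m .
$$
Let $\pi=\omega^{\otimes2}(w\cdot(\hs^1-\hs^2)>\epsilon)$. Then
$Z_+Z_-\ge Z^2e^{t\epsilon}\pi$ and $\pi^{m/2}\ge\pi$. Hence
$Q[\pi]\le\exp(-mt\epsilon/2+t^2/2v)$. Take $t=m\epsilon v/2$, and use the
symmetry between the two replicas.
\end{proof}

\section{The remainder in the sum rule}

We now prove Theorem \ref{rem}. The first step locates the overlaps that can
contribute with the wrong sign.

\begin{lemma}\label{tangent}
There are $\delta\in(0,1)$ and $c_1,C_1>0$ such that, for $q\in S$ and
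$|r|\le1$,
$$
\Delta_{\tilde\xi}(r,q)\ge c_1(r-q)^2-C_1\ind_{r<-q-\delta}.
$$
\end{lemma}

\begin{proof}
We have $\Delta_{\tilde\xi}(r,q)=(r-q)^2D(r,q)$, with the continuous function
$$
D(r,q)=\int_0^1(1-t)\,\tilde\xi''(q+t(r-q))\,dt .
$$
Let $q\in S$, so that $\tilde\xi''(q)>0$. If $r\ge0$, then $D(r,q)>0$. If
$-q\le r<0$, then $r^p-pq^{p-1}r\ge0$ for all $p\ge2$, and so
$\Delta_{\tilde\xi}(r,q)\ge\theta_{\tilde\xi}(q)>0$. Thus $D$ is positive on the
compact set $\{q\in S,\ -q\le r\le1\}$. By uniform continuity, there are
$c_1,\delta>0$ such that $D\ge c_1$ whenever $q\in S$, $|r|\le1$ and
$r\ge-q-\delta$. For the remaining $r$ it suffices that $\Delta_{\tilde\xi}$ is
bounded.
\end{proof}

If $q_a\notin S$, then $q_a=0$. In this case
$\med{\Delta_{\tilde\xi}(R,0)}_a=\med{\tilde\xi(R)}_a\ge0$, because
$\omega^{\otimes2}(R^p)=|\omega(\hs^{\otimes p})|^2$ for every $\omega$.
Therefore
\begin{equation}\label{first}
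\cD(s;\tilde\xi)\ge c_1\cV(s)-\frac{C_1}{K+1}\sum_{a:\,q_a\in S}
\med{\ind_{R<-q_a-\delta}}_a .
\end{equation}
This already gives $\cD\ge c_1\cV-C_1\cN_\delta$. It remains to prove the bound
with $e^{-cv}$.

To apply Section 5, we use two standard facts. First, take a Ruelle cascade with
parameters $m_1<\dots<m_K$, and attach an independent copy of $G_a$ to each
vertex of depth $a$. Let $\cG$ be the resulting Gibbs measure on pairs
$(\sigma,\gamma)$, where $\gamma$ is a leaf. If $\gamma\wedge\gamma'$ is the
depth of the last common ancestor, then
\begin{equation}\label{rpc}
E\,\cG^{\otimes2}\bigl(F(\sigma,\sigma')\ind_{\gamma\wedge\gamma'=a}\bigr)
=(m_{a+1}-m_a)\med{F}_a,
\end{equation}
see \cite{PT} and \cite[Chapter 14]{Tbook}. Second, let $(y_i)$ be a Poisson
process with intensity $y^{-1-m}dy$, $0<m<1$, and let $(Z_i,\phi_i)$ be
independent copies of a pair $(Z,\phi)$, with $Z>0$, $EZ^m<\infty$ and $\phi$
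bounded. Then \cite[Chapter 2]{Pbook}
\begin{equation}\label{ppp}
E\,\frac{\sum_iy_i^2Z_i^2\phi_i}{(\sum_iy_iZ_i)^2}=(1-m)\frac{E(Z^m\phi)}{EZ^m}.
\end{equation}

Condition on $\cF_{j-1}$, and apply both facts to the cascade with parameters
$m_j,\dots,m_K$. By (\ref{cov}), $G_j$ is the sum of a field $W$, as in Section
5 with $v=v(s)$, and an independent field. Hence the unnormalized measure on
$\Sigma_N$ carried by a vertex of the first generation has the form $e^W\nu$,
where $\nu$ is random and independent of $W$. Its mass $Z$ has a finite moment
of order $m_j$, since $m_j<m_{j+1}$. With $\omega=Z^{-1}e^W\nu$, we obtain
\begin{equation}\label{transfer}
\frac1{K+1}\sum_{b=j}^K\tilde E\bigl(\omega_b^{\otimes2}(F)\,|\,\cF_{j-1}\bigr)
=(1-m_j)\frac{E\bigl(Z^{m_j}\omega^{\otimes2}(F)\bigr)}{EZ^{m_j}}.
\end{equation}
The estimates of Section 5 are uniform in $\nu$, so they can be applied at fixed
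$\nu$ and then averaged. If $m_j\ge\mu$, and $d$ is given by Theorem \ref{pos},
they yield
\begin{gather}
\frac1{K+1}\sum_{b=j}^K\med{\ind_{R\le-\delta}}_b\le Ce^{-cv},\label{high}\\
\frac1{K+1}\sum_{b=j}^K\tilde E\Bigl(\omega_b^{\otimes2}
\bigl(|w\cdot(\hs-\hs')|>\epsilon\bigr)\,\Big|\,\cF_{j-1}\Bigr)
\le2e^{-\mu^2\epsilon^2v/8}\label{highloc}
\end{gather}
for every fixed $w$ with $|w|\le1$.

\medskip
{\it The degenerate case.} Put $\mu=\zeta(\{0\})\in(0,1)$ and, for large $K$, let
$j$ be the first index with $q_j>0$. Then $\mu\le m_j<\mu+1/(K+1)$. The sum in
(\ref{first}) runs exactly over $a\ge j$, and (\ref{high}) proves
(\ref{remainder}). If $\zeta((0,\bar q))>0$, then for large $K$ we have
$m_j<\zeta([0,\bar q))$, and so $q_j<\bar q$.

\medskip
{\it The regular case.} Now all $q_a$ belong to $S$, and we must also control the
levels $a<j$. Put $\epsilon=\delta/6$, and choose a rational $u_1\in(0,1)$ with
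$q(u_1)\le q_-+\epsilon$. Let $u_0\in(0,u_1/2]$ be a rational number, to be fixed
below. We take $K$ such that $u_0(K+1)$ and $u_1(K+1)$ are integers, and set
$$
\mu=u_0,\qquad j=u_0(K+1),\qquad J=\{b:\ u_0\le m_b<u_1\}.
$$
Then $|J|\ge u_1(K+1)/2$, and $q_b\le q_-+\epsilon$ for $b\in J$.

Let $M_b=\omega_b(\hs)$. If $|w\cdot(\hs-M_b)|>2\epsilon$, then the set of
$\sigma'$ with $|w\cdot(\hs-\hs')|>\epsilon$ has $\omega_b$ measure at least
$\epsilon/2$, since $|w\cdot(\hs-\hs')|\le2$. So (\ref{highloc}) implies, for
$a<j$ and $|w|\le1$,
\begin{equation}\label{bary}
\frac1{|J|}\sum_{b\in J}\tilde E\Bigl(\omega_b\bigl(|w\cdot(\hs-M_b)|>2\epsilon\bigr)
\,\Big|\,\cF_a\Bigr)\le Ce^{-cv}.
\end{equation}

Fix $a<j$. The average $\med{\cdot}_a$ can be realized as follows. Sample
$G_0,\dots,G_a$ under $\tilde E$. Given these fields, sample two independent
continuations $(G_{a+1},\dots,G_K,\sigma)$ and $(G'_{a+1},\dots,G'_K,\sigma')$,
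the fields from their tilted conditional law, and each configuration from the
corresponding $\omega_K$. Choose $b,b'$ independently and uniformly in $J$. Let
$M$ be the vector $M_b$ of the first continuation, and $M'$ the vector $M_{b'}$
of the second.

Conditionally on $\cF_a$ and on the second continuation, apply (\ref{bary}) to
the first, with $w=\hs'$. Then condition on $\cF_a$, on the first continuation
and on $b$, and apply it to the second, with $w=M$. Outside an event of
probability $Ce^{-cv}$, we get
$$
|R-M\cdot\hs'|\le2\epsilon,\qquad |M\cdot\hs'-M\cdot M'|\le2\epsilon .
$$
If in addition $R<-q_a-\delta$, then $|M|\,|M'|>q_-+2\epsilon$. So either
$|M|^2>q_b+\epsilon$, or $|M'|^2>q_{b'}+\epsilon$. Since
$|M_b|^2=\omega_b^{\otimes2}(R)$, the inequalities of Markov and Jensen give
\begin{equation}\label{low}
\med{\ind_{R<-q_a-\delta}}_a
\le\frac2{\epsilon^2|J|}\sum_{b\in J}\med{(R-q_b)^2}_b+Ce^{-cv}
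\le\frac4{\epsilon^2u_1}\cV(s)+Ce^{-cv}.
\end{equation}
The levels $a<j$ have total weight $u_0$. Inserting (\ref{high}) and (\ref{low})
in (\ref{first}), we arrive at
$$
\cD(s;\tilde\xi)\ge\Bigl(c_1-\frac{4C_1u_0}{\epsilon^2u_1}\Bigr)\cV(s)-Ce^{-cv}.
$$
The numbers $c_1,C_1,\epsilon,u_1$ do not depend on $u_0$. We fix $u_0$ so small
that the bracket is at least $c_1/2$. If $\bar q$ is given, we also require
$u_0<\zeta([0,\bar q))$, which ensures $q_j<\bar q$. This proves Theorem
\ref{rem}. \qed

\section{The ends of the interpolation in the odd models}

Near $s=0$ the perturbation is too weak to be useful. For odd mixtures, the
Hamiltonian itself takes its place. In this section $\omega$ is the Gibbs
measure of $Z_N$.

\begin{lemma}\label{odd}
If $\xi$ contains only odd powers, then $E\,\omega^{\otimes2}(R\le-\delta)\to0$
for every $\delta>0$.
\end{lemma}

For convex mixtures with odd terms, positivity of the unperturbed overlap was
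studied by Chen \cite{C}. Our proof uses the log-concavity of the disorder
conditioned on a sampled configuration, an idea exploited in \cite{AL} and
\cite{BM}. We need two inequalities for a random vector $g$ whose law has a
log-concave density with respect to that of a standard Gaussian vector $g_0$. If
$F$ is convex, then $EF(g-Eg)\le EF(g_0)$ \cite{H}. If $F$ is
$\lambda$-Lipschitz, then ${\rm Var}\,F(g)\le\lambda^2$ \cite{BL}.

\begin{proof}
Write $H_N(\rho)=g\cdot\phi(\rho)$, where $g$ is a standard Gaussian vector of
finite dimension and $\phi(\rho)\cdot\phi(\rho')=N\xi(R(\rho,\rho'))$. The
function $F(g)=\log Z_N$ is convex and $\sqrt{N\xi(1)}$-Lipschitz. Sample $g$,
and then sample $\sigma,\tau$ independently from $\omega$.

Given $\sigma$, the law of $g$ has a density proportional to
$e^{g\cdot\phi(\sigma)-F(g)}$ with respect to the Gaussian measure, and this
density is log-concave. Put $b(\sigma)=E(g\,|\,\sigma)$. The two inequalities
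above, with the unconditional bound ${\rm Var}\,F(g)\le N\xi(1)$, show that
$$
E\bigl(F(g-b(\sigma))-F(g)\bigr)_+\le2\sqrt{N\xi(1)} .
$$
Since $\omega(e^{-b(\sigma)\cdot\phi})=e^{F(g-b(\sigma))-F(g)}$, Markov's
inequality gives
\begin{equation}\label{rare}
{\rm Prob}\bigl(b(\sigma)\cdot\phi(\tau)\le-\epsilon N\bigr)\to0
\qquad\hbox{for every}\ \epsilon>0.
\end{equation}
We will show that $R(\sigma,\tau)\le-\delta$ implies an event of this form, up to
a set of vanishing probability.

Let $\sigma'$ have the same conditional law as $\tau$ given $\sigma$, and be
independent of $\tau$ given $\sigma$. Put $R=R(\sigma,\tau)$,
$R'=R(\sigma,\sigma')$ and $R''=R(\sigma',\tau)$. Gaussian integration by parts
yields $b(\sigma)=\phi(\sigma)-E(\phi(\sigma')\,|\,\sigma)$, and hence
\begin{equation}\label{drift}
N^{-1}b(\sigma)\cdot\phi(\tau)=\xi(R)-E\bigl(\xi(R'')\,|\,\sigma,\tau\bigr).
\end{equation}

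Fix $p$ with $\beta_p>0$. The convex function $\bar\alpha(\xi,\cdot)$ is touched
from above at $h$ by the trial function of the minimizer. It is therefore
differentiable at $h$, with derivative $\bar M=f'(0,h)\in(-1,1)$. When the
limiting pressure is differentiable in a parameter, the conjugate observable per
site converges in $L^1$ to the derivative, see \cite{ACc}. By Theorem
\ref{known}(a,c), we thus have, in $L^1$,
\begin{equation}\label{lln}
\frac1N\sum_i\sigma_i\to\bar M,\qquad
\frac{H_{N,p}(\sigma)}N\to\beta_p\Bigl(1-\int q^pd\zeta\Bigr)>0 .
\end{equation}
Another integration by parts gives
$E(H_{N,p}(\sigma)\,|\,\sigma)=N\beta_pE(1-R'^p\,|\,\sigma)$. Since
$1-r^p\le p(1-r)$ on $[-1,1]$, there is $c>0$ such that
\begin{equation}\label{notone}
{\rm Prob}\bigl(E(1-R'\,|\,\sigma)\ge c\bigr)\to1 .
\end{equation}

The conditional law of $\sigma'$ is invariant under permutations within the two
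blocks $\{i:\sigma_i=\pm1\}$. Applying a uniform permutation of this kind, we see
that $R''=\Pi\hs'\cdot\Pi\hat\tau+O(N^{-1/2})$ in $L^2$, where $\Pi$ is the
orthogonal projection on the span of $\sigma$ and $(1,\dots,1)$. The
configurations $\sigma,\sigma',\tau$ have the same law, so their magnetizations
all converge to $\bar M$ by (\ref{lln}). Therefore, with errors that vanish in
probability,
\begin{align*}
R''&=\bar M^2+\frac{(R-\bar M^2)(R'-\bar M^2)}{1-\bar M^2}+o(1)\\
&=R+\frac{(\bar M^2-R)(1-R')}{1-\bar M^2}+o(1).
\end{align*}
On the event $\{R\le-\delta\}$, this gives $R''-R\ge\delta(1-R')-o(1)$.

Since all powers are odd, $\xi$ is increasing on $[-1,1]$, and
$\xi(r')-\xi(r)\ge2^{1-p}\beta_p^2(r'-r)^p$ for $r'\ge r$. It is also Lipschitz.
By (\ref{drift}) and Jensen's inequality, on $\{R\le-\delta\}$ we have
$$
N^{-1}b(\sigma)\cdot\phi(\tau)\le
-2^{1-p}\beta_p^2\delta^p\bigl(E(1-R'\,|\,\sigma)\bigr)^p+o(1).
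$$
The lemma now follows from (\ref{notone}) and (\ref{rare}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{ends}]
At $s=0$ we have $\cN_\delta(0)=E\,\omega^{\otimes2}(R\le-\delta)$, which tends
to zero. At $s=N$, the variables $\sigma_i\sigma_i'$ are independent and
identically distributed under $\med{\cdot}_a$, with mean
$\tilde E\,\omega_a(\sigma_i)^2\ge0$. Hoeffding's inequality gives
$\cN_\delta(N)\le e^{-N\delta^2/2}$.

By (\ref{rpc}), $\cN_\delta(s)=E\,\cG^{\otimes2}(R\le-\delta)$. Suppose that a
probability $\cG_0$ is reweighted by $e^X$, where $X$ is an independent centered
Gaussian field with variance at most $V$. The mean density of two replicas at
the points $y,y'$ is $E\bigl(e^{X(y)+X(y')}\cG_0(e^X)^{-2}\bigr)$. By Jensen's
inequality, it is at least $\exp(-2E\log\cG_0(e^X))\ge e^{-V}$, and at most
$Ee^{X(y)+X(y')-2\cG_0(X)}\le e^{8V}$.

The systems at times $0$ and $s$ both arise in this way from the system with
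covariance $(N-s)\xi(R)$, with $V\le Cs$. Hence
$\cN_\delta(s)\le e^{Cs}\cN_\delta(0)$. Likewise, the systems at times $s$ and
$N$ both arise from the one with covariances $s\xi'(q_a)R$, with $V\le C(N-s)$.
Hence $\cN_\delta(s)\le e^{C(N-s)}\cN_\delta(N)$. We can take
$\varepsilon_N=\cN_\delta(0)+e^{-N\delta^2/2}$.
\end{proof}

\section{Lower bounds for the overlap fluctuations}

It remains to prove Lemma \ref{fluct}. Let $M_a$ and $\Lambda_a$ be the mean and
the covariance matrix of $\hs$ under $\omega_a$, and let $\|\cdot\|$ be the
Hilbert-Schmidt norm. Expanding the square, we find
\begin{equation}\label{var}
\omega_a^{\otimes2}\bigl((R-q_a)^2\bigr)
=(|M_a|^2-q_a)^2+2M_a\cdot\Lambda_aM_a+\|\Lambda_a\|^2 .
\end{equation}
Since $\|\Lambda_a\|^2\ge({\rm tr}\,\Lambda_a)^2/N=(1-|M_a|^2)^2/N$, the right
side is at least $(1-q_a)^2/(N+1)$. Thus
$\cV\ge(1-m_j)(1-q_+)^2/(N+1)$, which is part (a).

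For part (b), we show that the mean overlap cannot grow from one level to the
next unless the overlap fluctuates. Regard $\log Z_{(a)}$ as a function $X_a$ of
$G_0+\dots+G_a\in\mathbb R^{\Sigma_N}$. Differentiating (\ref{rec}) in a
direction $k$ gives $\partial_kX_a=\omega_a(k)$ and
$$
\partial_k^2X_{a-1}=\tilde E(\partial_k^2X_a\,|\,\cF_{a-1})
+m_a\tilde E\bigl((\omega_a(k)-\omega_{a-1}(k))^2\,|\,\cF_{a-1}\bigr).
$$
Since $0\le m_a\le1$, downward induction yields the comparison
\begin{equation}\label{hess}
0\le\partial_k^2X_a\le{\rm Var}_{\omega_a}(k),
\end{equation}
which is also used in \cite{AL}. In particular,
$|\partial_k\omega_a(k')|\le\|k\|_\infty\|k'\|_\infty$.

Let $a>j$, and condition on $\cF_{a-1}$. Then $G_a(\sigma)=z\cdot\hs$, where the
untilted law $\gamma$ of $z$ is centered Gaussian, with independent coordinates
of variance $t_a=s(\xi'(q_a)-\xi'(q_{a-1}))$. By (\ref{hess}), the Jacobian of
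$z\mapsto M_a$ is a symmetric matrix between $0$ and $\Lambda_a$, so its norm is
at most $\|\Lambda_a\|$. Moreover, $M_a$ and $\|\Lambda_a\|^2$ are Lipschitz in
$z$, uniformly in $K$. Finally $f_a\le e^{|z|}$, because $X_a$ is convex and
$1$-Lipschitz in $z$.

Recall that $M_{a-1}=\tilde E(M_a\,|\,\cF_{a-1})$. For $t_a\le1$, the Gaussian
Poincar\'e inequality gives
\begin{align*}
\tilde E\bigl(|M_a-M_{a-1}|^2\,|\,\cF_{a-1}\bigr)
&\le\int e^{|z|}\,|M_a-\gamma(M_a)|^2\,d\gamma\\
&\le t_a\,\gamma(\|\Lambda_a\|^2)+C_Nt_a^{3/2}\\
&\le t_a\,\tilde E\bigl(\|\Lambda_a\|^2\,|\,\cF_{a-1}\bigr)+C_N't_a^{3/2},
\end{align*}
where $C_N$ and $C_N'$ depend only on $N$. As $\med{R}_a=\tilde E|M_a|^2$, the
martingale property and (\ref{var}) imply
\begin{equation}\label{step}
\med{R}_a-\med{R}_{a-1}\le t_a\med{(R-q_a)^2}_a+C_N't_a^{3/2}.
\end{equation}

Choose an interval $I=[\bar q,\bar q+3l]$, with $l>0$, on which $\zeta$ dominates
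$\rho>0$ times Lebesgue measure. All levels with $q_a\in I$ satisfy $a>j$. If
$q_{a-1},q_a\in I$, then
$\rho(q_a-q_{a-1})\le\zeta((q_{a-1},q_a))\le1/(K+1)$, and so
$t_a\le Cs/(K+1)$.

For large $K$, the first and the last third of $I$ each contain $q_a$ for at
least $c(K+1)$ values of $a$. We can therefore choose $b$ and $b'$, with $q_b$ in
the first third and $q_{b'}$ in the last, such that $\med{(R-q_b)^2}_b$ and
$\med{(R-q_{b'})^2}_{b'}$ are both at most $C\cV(s)$. Summing (\ref{step}) over
$b<a\le b'$, we obtain
$$
l-C\sqrt{\cV(s)}\le\med{R}_{b'}-\med{R}_b\le Cs\,\cV(s)+C_N''K^{-1/2},
$$
with $C_N''$ independent of $K$ and of $s\in[0,N]$. For $K$ large, the last term
is at most $l/2$. It follows that $\cV(s)\ge c/(1+s)$, which is part (b). \qed

\section{Conclusions and open problems}

At fixed positive temperature and uniform field, the pressure of every Ising
mixed $p$-spin model eventually approaches the Parisi value from below. The
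convexity of the covariance at negative overlaps is not needed for this. Its role
is taken by Theorem \ref{rem}, which keeps a fixed fraction of the overlap
fluctuations in the sum rule, and these fluctuations supply the margins $c/N$ and
$c\log N/N$.

Three questions remain. For nonconvex mixtures we have not proved the bound for
$N<N_0$, and for odd mixtures our proof gives no explicit value of $N_0$. Our
constants are not uniform in the temperature, so they give no corresponding
statement for the ground state energy. Finally, the logarithmic margin is not
optimal in general, as \cite{AL} shows in the zero field Sherrington-Kirkpatrick
model. Any improvement of Lemma \ref{fluct}(b) would improve it at once, through
(\ref{master}).

\end{document}
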